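# A Short Proof of the Performance Limits for Estimators of the Distribution of the Lasso, and of Some Related Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Summary:** Leeb and Pötscher showed that the distribution function of the Lasso cannot be estimated uniformly consistently, even over balls around the origin that shrink at the rate $n^{-1/2}$. Their setting is a Gaussian linear model of fixed dimension with an asymptotically nonsingular design and a tuning parameter asymptotically proportional to $n^{1/2}$. We give a short proof of this theorem under the same assumptions and with the same constants. It rests on the first-order conditions for the Lasso and on one finite-sample inequality of Neyman–Pearson type, and it does not use the limit distribution of the Lasso. The same inequality gives the companion results for the James–Stein and Hodges estimators in Gaussian location models. It also confirms two conjectures of Leeb and Pötscher on the Lasso with correlated regressors.

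## 1. Introduction and Overview

The distribution of a shrinkage-type estimator $\hat\theta$ depends on the unknown parameter $\theta\in\mathbb R^k$, and so has to be estimated if the precision of $\hat\theta$ is to be reported. Leeb and Pötscher (2002), henceforth LP, proved that this cannot be done reliably. Let $\hat\theta$ be the Lasso in the Gaussian regression model of Section 2.2, and put $F_{n,\theta}(t)=P_{n,\theta}(n^{1/2}(\hat\theta-\theta)\le t)$. For every $\delta$ below an explicit constant there is a $\rho$ such that each consistent estimator $\hat F_n(t)$ satisfies

$$\sup_{\|\theta\|<\rho n^{-1/2}}P_{n,\theta}\big(|\hat F_n(t)-F_{n,\theta}(t)|>\delta\big)\to1. \tag{1.1}$$

For arbitrary estimators the same supremum has an explicit positive asymptotic lower bound, and for suitable $\rho$ a bound that approaches $1/2$ as $\delta\downarrow0$. These statements form Theorem 2.2 of LP. We regard it as their main theorem: it is the multivariate form of the result announced in their introduction, and it has by far the longest proof.

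That proof passes through the limit distribution of the Lasso under local alternatives, which Knight and Fu (2000) describe as the law of the minimizer of a random function. LP locate continuity points of this law and then take a second limit in the local parameter, using a theorem of Geyer (1996). The three lower bounds follow from three separate arguments, based on contiguity, on the total variation distance, and on subdividing a segment. Nine auxiliary results enter (Lemmas 3.1, 3.2, 3.5, A.1–A.4, B.1 and Corollary 3.4). Pötscher and Leeb (2009) and Pötscher and Schneider (2009) later gave simple treatments of several penalized estimators. These are confined to orthogonal regressors, where the problem is one-dimensional and the cdf has a closed form. For general designs we know of no proof other than that of LP.

The proof given here starts from the first-order conditions

$$n^{1/2}(\hat\theta-\theta)=Z_n-M_nS. \tag{1.2}$$

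Here $Z_n$ is the scaled least-squares error, $M_n$ is a convergent sequence of matrices, and $S\in[-1,1]^k$ carries the signs of the non-zero coordinates of $\hat\theta$. Two facts can be read off from (1.2).

- Since $M_nS$ is bounded, $S$ equals the sign vector of $\theta$ with high probability once all coordinates of $n^{1/2}\theta$ are large in absolute value. The cdf is then nearly a shifted normal cdf. This gives two parameters with well-separated values of $F_{n,\theta}(t)$.
- The Lasso has an atom at zero. Hence $F_{n,\theta}(t)$ jumps, as a function of $\theta$, at $\theta=-n^{-1/2}t$.

A single inequality, Lemma 3.1, turns these two facts into all three bounds. No theorem on the convergence of minimizers is needed, and the only weak limits taken are limits of normal distributions.

The ingredients have well-known sources. Two-point arguments go back at least to Le Cam (1973), and the first paragraph of the proof of Lemma 3.1 is the triangle-inequality step of Lemmas 3.1 and 3.2 in LP. Its second paragraph is the Neyman–Pearson argument for the Gaussian shift inequality; cf. Kuelbs and Li (1998) and Bobkov (1999). The idea of moving far out along sign vectors is due to LP, and it appears in finite samples in Ewald and Schneider (2018). Zhou (2014) and Ewald and Schneider (2020) derive the distribution of the Lasso from the first-order conditions, and the latter record its mass at zero. The jump at $-n^{-1/2}t$ is used by LP in cases where the cdf is explicit. Our contribution is to combine these ideas so that the limit theory drops out, the three testing arguments become one, and the jump is obtained without a formula for the cdf.

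Section 2 states the results for shrinkage-type estimators, with theorems numbered as in the working-paper version of LP, to which all comparisons refer. Section 3 contains the inequality and a corollary. Proofs are collected in the appendices. The results of LP for abstract statistical experiments are neither used nor reproved.

Regarding notation, $\Phi$ is the standard normal cdf and $\Phi_\Sigma$ is the cdf of $N(0,\Sigma)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\lambda_{\max}$ for the largest eigenvalue, and $\mathbf 1$ for the vector of ones. An inequality between vectors, strict or not, is required to hold in every coordinate.

## 2. Lower Bounds for Three Shrinkage-Type Estimators

Each model below has the form

$$Y=X\theta+u,\qquad u\sim N(0,I),\qquad \theta\in\mathbb R^k, \tag{2.1}$$

where $k$ is fixed and $X$ is a non-stochastic matrix depending on the sample size $n$. Let $P_{n,\theta}$ be the law of $Y$, and put $Q_n=X'X/n$. For an estimator $T_n$ of a real quantity $\varphi_n(\theta)$, define the worst-case error probability

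$$W_n(T_n,\delta,\rho)=\sup_{\|\theta\|<\rho n^{-1/2}}P_{n,\theta}\big(|T_n-\varphi_n(\theta)|>\delta\big).$$

We always take $\delta\ge0$, as negative values give trivial statements. Infima over $T_n$ range over all estimators. We call $T_n$ *consistent at* $\theta$ if $T_n-\varphi_n(\theta)\to0$ in $P_{n,\theta}$-probability. A consistent estimator has this property at every $\theta$.

### 2.1 Estimating the James–Stein Risk

Let $Y_1,\dots,Y_n$ be i.i.d. $N(\theta,I_k)$ with $k\ge3$, so that $Q_n=I_k$. Put $\hat\theta_{JS}=(1-(k-2)/(n\|\bar Y\|^2))\bar Y$, and let $\varphi_n(\theta)=nE_{n,\theta}\|\hat\theta_{JS}-\theta\|^2$. By James and Stein (1961),

$$\varphi_n(\theta)=k-(k-2)^2\,E\big[(k-2+2K)^{-1}\big],\qquad K\sim\text{Poisson}(n\|\theta\|^2/2).$$

Thus $\varphi_n(\theta)=2+2\Delta_{JS}(n^{1/2}\|\theta\|)$, where $\Delta_{JS}$ is continuous and increases strictly from $0$ to $(k-2)/2$. (The working paper of LP omits the factor $1/2$ in the Poisson parameter. With this factor restored, their function $\Delta$ is $\Delta_{JS}$.)

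**Theorem 2.1:** *Let $\rho>0$ and $\delta<\Delta_{JS}(\rho)$. Then $W_n(T_n,\delta,\rho)\to1$ whenever $T_n$ is consistent at $0$. Moreover,*

$$\inf_{n\ge1}\inf_{T_n}W_n(T_n,\delta,\rho)\ge1-\Phi\big(\Delta_{JS}^{-1}(\delta)/2\big).$$

The right-hand side tends to $1/2$ as $\delta\downarrow0$, and it is at least the bound $1-\Phi(\Delta_{JS}^{-1}(\delta))$ of LP.

### 2.2 Estimating the Cdf of the Lasso

Let $X$ be $n\times k$, and suppose that $Q_n\to Q$ with $Q$ positive definite. We consider only $n$ so large that $Q_n$ is positive definite. The Lasso $\hat\theta_L$ (Tibshirani (1996)) is then the unique minimizer of

$$\|Y-Xb\|^2+\lambda_n\sum_{j=1}^k|b_j|, \tag{2.2}$$

where $\lambda_n>0$ and $n^{-1/2}\lambda_n\to\lambda\in(0,\infty)$. Fix $t\in\mathbb R^k$. The quantity to be estimated is

$$\varphi_n(\theta)=F_{n,\theta}(t)=P_{n,\theta}\big(n^{1/2}(\hat\theta_L-\theta)\le t\big).$$

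With $M=\lambda Q^{-1}/2$ and $Z\sim N(0,Q^{-1})$, define

$$\Delta(t)=\tfrac12\max_{e,f\in\{-1,1\}^k}\big[\Phi_{Q^{-1}}(t+Me)-\Phi_{Q^{-1}}(t+Mf)\big],$$

$$\pi(t)=P\big(\|M^{-1}(Z-t)\|_\infty\le1\big)>0.$$

Replacing $e,f$ by $-e,-f$ shows that $\Delta(t)$ is the constant used by LP. The main result is the following.

**Theorem 2.2:** *(a) For every $\delta<\Delta(t)$ there is a finite $\rho_0$, depending only on $\delta$, $t$ and the limits $Q$, $\lambda$, such that the following holds for all $\rho>\rho_0$. Every $T_n$ that is consistent at $0$ satisfies*

$$\lim_{n\to\infty}W_n(T_n,\delta,\rho)=1. \tag{2.3}$$

*In addition,*

$$\liminf_{n\to\infty}\inf_{T_n}W_n(T_n,\delta,\rho)\ge1-\Phi\big(\rho\lambda_{\max}^{1/2}(Q)\big). \tag{2.4}$$

*(b) For every $\delta<\pi(t)/2$ and every $\rho>\|t\|$,*

$$\liminf_{n\to\infty}\inf_{T_n}W_n(T_n,\delta,\rho)\ge1/2. \tag{2.5}$$

Part (a) gives (2.12) and (2.13) of LP. Part (b) implies their (2.14), in which $\rho$ is unspecified and the bound $1/2$ is reached only after taking a supremum over $\delta>0$.

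**Remark 2.1:** (Positivity of $\Delta(t)$) LP assume $\Delta(t)>0$. Although our proofs do not need this, it always holds. The cdf of a log-concave density is log-concave (Prékopa (1973)), so $s\mapsto\Phi_{Q^{-1}}(t+Ms)$ attains its minimum over $[-1,1]^k$ at a vertex. Put $w=M^{-1}\mathbf 1$, and choose a vertex $e$ with $e_jw_j\ge0$ for all $j$. For small $\varepsilon>0$ the point $e-\varepsilon w$ lies in the cube, and the value there is $\Phi_{Q^{-1}}(t+Me-\varepsilon\mathbf 1)<\Phi_{Q^{-1}}(t+Me)$. Hence the values at the vertices are not all equal.

LP obtained (2.5) with a fixed $\delta$ only for diagonal $Q$. Their result is part (a) of the next theorem. They conjectured that a bound of this kind holds for general $Q$, which Theorem 2.2(b) confirms. They also conjectured that the origin can be replaced by any parameter with a zero coordinate. This is part (b).

**Theorem 2.3:** *(a) If $Q$ is diagonal, then (2.5) holds for every $\rho>\|t\|$ and every*

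$$\delta<\tfrac12\big[\Phi_{Q^{-1}}(t+M\mathbf 1)-\Phi_{Q^{-1}}(t-M\mathbf 1)\big].$$

*(b) Let $Q$ be any positive definite matrix, and let $\theta^\circ$ have at least one zero coordinate. Take the supremum in $W_n$ over $\|\theta-\theta^\circ\|<\rho n^{-1/2}$. Then there is a $\delta_0>0$ such that, for all $\delta<\delta_0$ and $\rho>\|t\|$, (2.5) holds, and (2.3) holds for every $T_n$ that is consistent at $\theta^\circ$.*

### 2.3 Estimating the Cdf of Hodges' Estimator

Let $Y_1,\dots,Y_n$ be i.i.d. $N(\theta,1)$. Let $\hat\theta_H$ equal $\bar Y$ if $n^{1/2}|\bar Y|>c_n$ and zero otherwise, where $0<c_n\to\infty$ and $n^{-1/2}c_n\to0$. Fix $t\in\mathbb R$ and put $\varphi_n(\theta)=P_{n,\theta}(n^{1/2}(\hat\theta_H-\theta)\le t)$.

**Theorem 2.4:** *Let $\rho>|t|$. For every $n$ and every $\delta<[\Phi(t+c_n)-\Phi(t-c_n)]/2$ we have $\inf_{T_n}W_n(T_n,\delta,\rho)\ge1/2$. For fixed $\delta<1/2$ this bound therefore holds for all large $n$, and $W_n(T_n,\delta,\rho)\to1$ whenever $T_n$ is consistent at $0$.*

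## 3. Lower Bounds in the Gaussian Linear Model: Two General Results

The following lemma compares two parameters $\beta_1,\beta_2$, at which the estimand differs, with a reference point $\alpha$. It concerns model (2.1) at a fixed sample size, so we drop the index $n$.

**Lemma 3.1:** *Let $\delta,\eta,D\ge0$, and let $\alpha,\beta_1,\beta_2\in\mathbb R^k$ satisfy*

$$|\varphi(\beta_1)-\varphi(\beta_2)|>2(\delta+\eta),\qquad \|X(\beta_i-\alpha)\|\le D\quad(i=1,2).$$

*For an estimator $T$ put $p=\max\{1/2,\;P_\alpha(|T-\varphi(\alpha)|\le\eta)\}$. Then*

$$\max_{i=1,2}P_{\beta_i}\big(|T-\varphi(\beta_i)|>\delta\big)\ \ge\ \Phi\big(\Phi^{-1}(p)-D\big)\ \ge\ 1-\Phi(D), \tag{3.1}$$

*where the middle term is read as $1$ if $p=1$.*

All three constants in Theorem 2.2 come from (3.1). The limit $1$ arises when $p\to1$, the bound in (2.4) is $1-\Phi(D)$, and $1/2$ arises when $D\to0$. The last case occurs whenever the cdf to be estimated has a jump at $t$.

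**Corollary 3.2:** *In model (2.1), let $\hat\theta$ be any estimator of $\theta$, and let $\varphi_n(\theta)=P_{n,\theta}(n^{1/2}(\hat\theta-\theta)\le t)$. Let $\theta_n$ belong to $B_n=\{\theta:\|\theta-\theta^\circ\|<\rho n^{-1/2}\}$, and put*

$$J_n=P_{n,\theta_n}\big(n^{1/2}(\hat\theta-\theta_n)\le t\big)-P_{n,\theta_n}\big(n^{1/2}(\hat\theta-\theta_n)<t\big).$$

*(a) If $\delta<J_n/2$, then $\sup_{\theta\in B_n}P_{n,\theta}(|T_n-\varphi_n(\theta)|>\delta)\ge1/2$ for every $T_n$.*

*(b) If $Q_n$ is bounded, $\delta<\liminf_nJ_n/2$, and $T_n$ is consistent at $\theta^\circ$, then this supremum tends to $1$.*

We mostly take $\theta^\circ=0$, $\rho>\|t\|$ and $\theta_n=-n^{-1/2}t$. In that case

$$J_n=P_{n,\theta_n}(\hat\theta\le0)-P_{n,\theta_n}(\hat\theta<0)\ \ge\ P_{n,\theta_n}(\hat\theta=0). \tag{3.2}$$

**Remark 3.1:** (Randomization) Adjoining to $Y$ a variable whose conditional law given $Y$ is free of $\theta$ leaves likelihood ratios unchanged. The proof of Lemma 3.1, and with it every result above, therefore covers randomized estimators $T_n$.

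## Appendix A: Proofs for Section 2

**Proof of Theorem 2.1:** Let $\Delta_{JS}^{-1}(\delta)<x<\rho$. Take $\beta_1=0$ and any $\beta_2$ of norm $xn^{-1/2}$. Then $\varphi_n(\beta_2)-\varphi_n(\beta_1)=2\Delta_{JS}(x)>2(\delta+\eta)$ for some $\eta>0$ not depending on $n$. Lemma 3.1 with $\alpha=0$ and $D=x$ gives the first claim, because consistency at $0$ implies $p\to1$. With $\alpha=\beta_2/2$ and $D=x/2$ it gives the bound $1-\Phi(x/2)$ for all $n$ and $T_n$. Now let $x\downarrow\Delta_{JS}^{-1}(\delta)$. ∎

**Proof of Theorem 2.2:** Call $s\in[-1,1]^k$ a *subgradient at $b$* if $s_j=\operatorname{sgn}b_j$ whenever $b_j\ne0$. A vector $b$ minimizes (2.2) if and only if $2X'(Y-Xb)=\lambda_ns$ for such an $s$. Necessity follows from the one-sided partial derivatives. Conversely, under this equation, passing from $b$ to $b+h$ changes (2.2) by $\|Xh\|^2+\lambda_n\sum_j(|b_j+h_j|-|b_j|-s_jh_j)\ge0$.

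Put $Z_n=n^{-1/2}Q_n^{-1}X'u$ and $M_n=n^{-1/2}\lambda_nQ_n^{-1}/2$. Substituting $Y=X\theta+u$, we obtain

$$\hat\theta_L=b\iff n^{1/2}(b-\theta)=Z_n-M_ns\ \text{ for some subgradient $s$ at $b$.} \tag{A.1}$$

Write $S$ for the subgradient belonging to $b=\hat\theta_L$. Note that $M_n\to M$, and that $Z_n\sim N(0,Q_n^{-1})$ converges in distribution to $Z$.

(a) Put $\eta=(\Delta(t)-\delta)/2>0$, and choose $r$ with $P(\|Z\|_\infty\ge r)<\eta$. Let $c=1+\max_{\|s\|_\infty\le1}\|Ms\|_\infty$, so that $\|M_nS\|_\infty\le c$ for large $n$. For $e\in\{-1,1\}^k$ let the true parameter be $\theta_n^e=n^{-1/2}(r+c)e$. By (A.1),

$$n^{1/2}\hat\theta_L=(r+c)e+Z_n-M_nS.$$

On the event $\|Z_n\|_\infty<r$ the right-hand side has sign vector $e$. On this event, therefore, $S=e$ and $n^{1/2}(\hat\theta_L-\theta_n^e)=Z_n-M_ne$. Hence

$$\big|F_{n,\theta_n^e}(t)-P(Z_n\le t+M_ne)\big|\le P(\|Z_n\|_\infty\ge r).$$

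The two normal probabilities converge to $\Phi_{Q^{-1}}(t+Me)$ and $P(\|Z\|_\infty\ge r)$, respectively. Thus $|F_{n,\theta_n^e}(t)-\Phi_{Q^{-1}}(t+Me)|<\eta$ for large $n$. If $e,f$ attain the maximum defining $\Delta(t)$, then for large $n$

$$F_{n,\theta_n^e}(t)-F_{n,\theta_n^f}(t)>2\Delta(t)-2\eta=2(\delta+\eta).$$

Let $\rho>\rho_0=k^{1/2}(r+c)$, so that both parameters have norm less than $\rho n^{-1/2}$. Apply Lemma 3.1 with $\beta_1=\theta_n^e$, $\beta_2=\theta_n^f$, $\alpha=0$ and $D=\rho\lambda_{\max}^{1/2}(Q_n)$. Since $D\to\rho\lambda_{\max}^{1/2}(Q)$, the last term in (3.1) gives (2.4). If $T_n$ is consistent at $0$, then $p\to1$ and the middle term gives (2.3).

(b) Let $\theta_n=-n^{-1/2}t$. By (3.2), and by (A.1) with $b=0$,

$$J_n\ge P_{n,\theta_n}(\hat\theta_L=0)=P\big(\|M_n^{-1}(Z_n-t)\|_\infty\le1\big)\to\pi(t).$$

Corollary 3.2(a) now gives (2.5). ∎

**Proof of Theorem 2.3:** We keep the notation of the preceding proof. By Corollary 3.2, it suffices in both parts to bound $\liminf_nJ_n$ from below.

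(a) Here $M=\operatorname{diag}(m_j)$. Let $\theta_n=-n^{-1/2}t$, so that $n^{1/2}\hat\theta_L=Z_n-t-M_nS$. Put $h_n=\max_{\|s\|_\infty\le1}\|(M_n-M)s\|_\infty$, which tends to zero. If $\hat\theta_{L,j}>0$, then $S_j=1$ and hence $Z_{n,j}>t_j+m_j-h_n$. If $\hat\theta_{L,j}<0$, then $S_j=-1$ and hence $Z_{n,j}<t_j-m_j+h_n$. By (3.2),

$$J_n\ge P(Z_n\le t+M\mathbf 1-h_n\mathbf 1)-P(Z_n\le t-M\mathbf 1+h_n\mathbf 1).$$

The right-hand side converges to $\Phi_{Q^{-1}}(t+M\mathbf 1)-\Phi_{Q^{-1}}(t-M\mathbf 1)$.

(b) Let $A=\{j:\theta_j^\circ=0\}$, which is non-empty. Put $\theta_{n,j}=-n^{-1/2}t_j$ for $j\in A$ and $\theta_{n,j}=\theta_j^\circ$ otherwise, so that $\theta_n\in B_n$. Let $K_n$ be the set of all vectors $v+M_ns$ with

$$v_j=t_j,\ \ s_j\in[-1,1]\quad(j\in A),\qquad v_j\in[t_j-1,t_j],\ \ s_j=\operatorname{sgn}\theta_j^\circ\quad(j\notin A).$$

For large $n$ and all such pairs, $s$ is a subgradient at $\theta_n+n^{-1/2}v$. If $Z_n=v+M_ns$, then (A.1) gives $n^{1/2}(\hat\theta_L-\theta_n)=v$, which satisfies $v\le t$ but not $v<t$. Hence $J_n\ge P(Z_n\in K_n)$.

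The free coordinates $(s_j)_{j\in A}$ and $(v_j)_{j\notin A}$ fill a box of volume $2^{|A|}$. The set $K_n$ is the image of this box under an affine map with a block triangular matrix, whose diagonal blocks are the principal submatrix $(M_n)_{AA}$ and an identity matrix. So the volume of $K_n$ tends to $2^{|A|}\det M_{AA}>0$. The sets $K_n$ lie in a fixed ball, on which the densities of $Z_n$ are bounded away from zero for large $n$. Thus $\delta_0=\liminf_nJ_n/2$ is positive. ∎

**Proof of Theorem 2.4:** For $\theta_n=-n^{-1/2}t$ we have $n^{1/2}\bar Y\sim N(-t,1)$. Therefore

$$J_n=P_{n,\theta_n}(\hat\theta_H=0)=\Phi(t+c_n)-\Phi(t-c_n)\to1,$$

and Corollary 3.2 gives all the claims. ∎

## Appendix B: Proofs for Section 3

**Proof of Lemma 3.1:** Let $E_i=\{|T-\varphi(\beta_i)|>\delta\}$. These two events cover the sample space, so one of them has $P_\alpha$-probability at least $1/2$. Also, one of the numbers $\varphi(\beta_i)$ is more than $\delta+\eta$ away from $\varphi(\alpha)$, and the corresponding $E_i$ contains $\{|T-\varphi(\alpha)|\le\eta\}$. Hence $P_\alpha(E_i)\ge p$ for some $i$. Fix this $i$ and drop it from the notation.

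Put $d=\|X(\beta-\alpha)\|\le D$. If $d=0$, then $P_\beta=P_\alpha$ and we are done. If $p=1$, then $P_\beta(E)=1$ because the two measures are equivalent. Otherwise let $N=(\beta-\alpha)'X'(Y-X\alpha)/d$. This variable is standard normal under $P_\alpha$, and normal with mean $d$ and variance $1$ under $P_\beta$. The likelihood ratio is $L=dP_\beta/dP_\alpha=\exp(dN-d^2/2)$. Put $a=\Phi^{-1}(p)$ and $\kappa=\exp(da-d^2/2)$, and let $H=\{N\le a\}=\{L\le\kappa\}$. Then $(1_E-1_H)(L-\kappa)\ge0$ everywhere. Integrating with respect to $P_\alpha$ gives

$$P_\beta(E)-\Phi(a-d)\ \ge\ \kappa\,\big(P_\alpha(E)-p\big)\ \ge\ 0.$$

Since $d\le D$ and $a\ge0$, this proves (3.1). ∎

**Proof of Corollary 3.2:** Fix $n$. Let $\beta_1=\theta_n$ and $\beta_2=\theta_n-\varepsilon\mathbf 1$, which lies in $B_n$ for small $\varepsilon>0$. The probability of a fixed event is continuous in $\theta$, by Scheffé's lemma. Therefore

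$$\varphi_n(\beta_2)\le P_{n,\beta_2}\big(n^{1/2}(\hat\theta-\theta_n)<t\big)\longrightarrow\varphi_n(\beta_1)-J_n\qquad(\varepsilon\downarrow0).$$

So the separation condition of Lemma 3.1 holds for all small $\varepsilon$ whenever $2(\delta+\eta)<J_n$.

For (a), apply the lemma with $\eta=0$, $\alpha=\beta_1$ and $D=\varepsilon\|X\mathbf 1\|$, and let $\varepsilon\downarrow0$.

For (b), fix $\eta>0$ with $2(\delta+\eta)<\liminf_nJ_n$, and choose a sufficiently small $\varepsilon$ for each large $n$. Apply the lemma with $\alpha=\theta^\circ$ and $D=\rho\sup_n\lambda_{\max}^{1/2}(Q_n)$. Consistency at $\theta^\circ$ gives $p\to1$, and the claim follows. ∎
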